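# Approximating undirected concurrent flow in almost linear time when the total flow is small

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a deterministic algorithm that, for any fixed $\epsilon>0$, finds a $(1+\epsilon)$-approximate concurrent flow in an undirected graph with polynomially bounded integer capacities and demands. It runs in $(m+k+F\min\{k,F\})\,m^{o(1)}$ time and returns the flow paths in compressed form. Here $m$ is the number of edges, $k$ is the number of commodities, and $F$ is the total amount shipped by an optimal concurrent flow.

For unit capacities and unit demands, Klein, Plotkin, Stein and Tardos obtained expected time $O((k+m)m\log m)$, and later work reduced this to about $km$. Our bound for this case is $(m+k^2)\,m^{o(1)}$ whenever the minimum congestion is $\Omega(1)$, as it is in every graph of bounded degree. An additive bound of this kind had been shown for expanders. The improvement disappears when $F$ is of order $m$. We apply the algorithm to the all-pairs flow problem of Leighton and Rao and to channel width minimization.

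## 1 Introduction

In the concurrent flow problem, $k$ commodities share an undirected network with $n$ nodes and $m$ edges. Each commodity has a source, a sink and a demand. We must route all the demands while minimizing the *congestion*, the largest ratio of flow to capacity on an edge. Let $\lambda^*$ be the minimum congestion, $D$ the sum of the demands, and $k^*$ the number of distinct sources. Then
$$F=D/\lambda^*$$
is the largest total amount that can be shipped within the capacities and in proportion to the demands. We assume throughout that capacities and demands are positive integers, and that the capacities and $D$ are bounded by a polynomial in $m$.

Klein, Plotkin, Stein and Tardos [11] showed that the problem with unit capacities and unit demands can be approximated within any fixed factor $1+\epsilon$ in $O((k+m)m\log m)$ expected time. The fastest published algorithms for general graphs still pay for the size of the graph once per source. In this paper we pay for it once in all, and each source then costs about $F$.

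**Theorem 1.1** For any fixed $\epsilon>0$, given an undirected graph with unit capacities and $k$ unit demands, a deterministic algorithm finds a flow of congestion at most $(1+\epsilon)\lambda^*$ in $(m+k+k^2/\lambda^*)\,m^{o(1)}$ time. It finds a flow of congestion at most $(1+\epsilon)\max\{\lambda^*,1\}$ in $(m+k^2)\,m^{o(1)}$ time.

If even one source or sink has bounded degree, then $\lambda^*=\Omega(1)$, and the first bound is almost linear for up to $\sqrt m$ commodities. Merely listing the flow paths can take $\Omega(km)$ time, so flows are returned in a compressed form, defined in Section 2. The flow on every edge can be computed from this form within the same time bound, and any one path can be listed in constant time per edge.

Theorem 1.1 is obtained from a more general result.

**Theorem 1.2** For any fixed $\epsilon>0$, given an undirected graph with polynomially bounded integer capacities and demands, a deterministic algorithm finds a flow of congestion at most $(1+\epsilon)\lambda^*$, and a dual solution certifying this, in time
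$$(m+k+F\min\{k^*,F\})\,m^{o(1)}.$$

With unit capacities and no parallel edges, each source ships less than $n$ units. Hence $F\le nk^*$, and the time is at most $(m+k+n(k^*)^2)\,m^{o(1)}$ whatever the congestion. We also obtain a feasibility test.

**Theorem 1.3** Under the assumptions of Theorem 1.2, a deterministic algorithm either finds a flow of congestion at most $1+\epsilon$ or proves that $\lambda^*>1$, in $(m+k^*D)\,m^{o(1)}$ time.

| Algorithm | Running time | Restriction |
|---|---|---|
| Klein et al. [11] | $(k+m)m$ | unit capacities |
| Madry [15] | $(m+k)n$ | |
| Sherman [17] | $k^*m$ | undirected |
| Li and Saranurak [14] | $m+k^3D$ | unit-capacity expanders, feasibility |
| Theorem 1.3 | $m+k^*D$ | undirected, feasibility |
| Theorem 1.2 | $m+k+F\min\{k^*,F\}$ | undirected |

Table 1: Running times for fixed $\epsilon$, omitting factors of $m^{o(1)}$.

Table 1 compares these bounds with previous work. Chen, Graur and Sidford [5] extended Sherman's bound to directed graphs. Haeupler et al. [9] achieve time $(m+k)^{1+\eta}$ for any fixed $\eta>0$, but their approximation factor is a large constant. The closest result is that of Li and Saranurak [14], who broke the $km$ barrier for $(1+\epsilon)$-approximation on expanders. Theorem 1.3 removes their expansion assumption and replaces $k^3$ by $k^*$.

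Our results have limitations. The bounds in [14] and [17] are polynomial in $1/\epsilon$, whereas we treat only fixed $\epsilon$. With unit capacities we have $F\le m$, so our bound never exceeds Sherman's by more than a factor $m^{o(1)}$, but it gives no improvement when $F=\Theta(m)$.

Our approach starts from an observation in [11]: flow may be sent on a path that is short in either a relative or an absolute sense. The permitted absolute error is about an $\epsilon/F$ fraction of the total length of all the edges. At that resolution the graph needs only $Fm^{o(1)}$ landmarks, which we call *portals*. We maintain one structure of almost linear size, shared by all the sources, that links the portals into a graph with $Fm^{o(1)}$ arcs. Each source searches only this small graph.

Several ingredients come from earlier work. The outer loop is that of Garg and Könemann [8]. The shared structure is a version of the covering by cores of Bernstein, Probst Gutenberg and Saranurak [3]. We implement it with the tools of Kyng, Meierhans and Probst Gutenberg [12], who used them to maintain such a covering for a single source. Growing radii are used as in near-additive spanners [7, 18]. Our search uses the distance labels of Ahuja and Orlin [1], analyzed like the monotone trees of Henzinger, Krinninger and Nanongkai [10]. What we add is the portal graph, and with it a cost per source that depends on $m$ only through a factor $m^{o(1)}$ (Theorem 4.1).

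## 2 Preliminaries and Definitions

The graph $G$ is connected, and edge $e$ has capacity $c(e)\ge1$. Commodity $i$ has source $s_i$, sink $t_i\ne s_i$ and demand $d(i)$. Sources and sinks are called *terminals*. We take $\epsilon\le1/10$ to be a constant, and we count each arithmetic operation as one step.

A flow $f$ assigns nonnegative amounts to walks, with total $d(i)$ on the walks of commodity $i$. In the edge flow $f(e)$, and in the length $\ell(P)$ of a walk, repeated edges count with multiplicity. Erasing loops turns walks into paths and cannot increase the congestion $|f|=\max_e f(e)/c(e)$.

For a nonzero length function $\ell\ge0$, let
$$lb(\ell)=\frac{\sum_i d(i)\,dist_\ell(s_i,t_i)}{\sum_e c(e)\ell(e)}.$$
Every flow satisfies $|f|\sum_e c(e)\ell(e)\ge\sum_e f(e)\ell(e)\ge\sum_i d(i)\,dist_\ell(s_i,t_i)$. Hence $\lambda^*\ge lb(\ell)$, and we seek $f$ and $\ell$ with $|f|\le(1+\epsilon)\,lb(\ell)$.

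A *walk program* is a list of sequences of edges. Each entry is a single edge or the concatenation of two earlier entries, either of which may be reversed. We output a walk program together with a list of triples (commodity, entry, amount). One backward pass through the program computes every $f(e)$.

A *mapped forest* over a graph is a forest in which each edge is either blank or a copy of an edge of the graph. Its *multiplicity* is the largest number of copies of one edge. A *forest walk* is a path in the forest whose non-blank edges, read in order, form a walk in the graph.

We store all forests in top trees [2]. In $O(\log m)$ time we can then link or cut, sum values along a path, add a number to all values on a path, or find the first marked edge or the minimum value on a path. The path represented by a top tree node is a single edge or the concatenation of the paths of at most two children. By recording each such node when it is created, and omitting empty sequences, we obtain a walk program that contains every forest walk we use.

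We rely on the following result.

**Theorem 2.1** ([12], Theorems 1.2–1.4 and 4.1) For fixed $\epsilon$ there is an explicit $\gamma=p^{o(1)}$ with the following property. Let $J$ be a changing graph that stays connected and has maximum degree 3, at most $p$ edges, and lengths between $1$ and $p^{O(1)}$. Each structure below is deterministic and performs $u\le p^{O(1)}$ operations in total time $(p+u)\gamma$.

(a) Under edge insertions and deletions, and changes to a set of marked nodes, we can estimate any distance from above within a factor $\gamma$. We can also find a *witness pair*: two marked nodes whose distance is at least $1/\gamma$ times the largest distance between marked nodes.

(b) Under edge insertions and deletions, we can explicitly maintain a mapped forest of multiplicity at most $\gamma$, with a designated copy of each node. The path between any two designated copies is a forest walk of length at most $\gamma$ times the diameter of $J$.

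(c) Under edge deletions, for a fixed source, we can explicitly maintain $O(\log p)$ mapped forests of multiplicity at most $\gamma$, with designated copies of the nodes. For each node, one of them gives a forest walk to the source of length at most $1+\epsilon$ times the distance.

We will apply the theorem to graphs with $p=O(m)$ possible edges, all known in advance. These graphs have arbitrary degrees, and increasing positive lengths whose ratio is at most $p\,m^{o(1)}$. The usual reductions apply, with $\epsilon$ decreased by a constant factor.

Round the lengths up to powers of $1+\epsilon$, and provide one parallel edge for each possible value. A length increase becomes an insertion followed by a deletion in (a) and (b), and a sequence of deletions in (c). Replace each node by a path of blank edges of negligible length. Finally, attach a path of $m^{o(1)}$ further such edges, so that the ratio of the lengths is polynomial in the size of the graph. From now on $\gamma=m^{o(1)}$ is one value valid for all these graphs, and the time for $u$ operations is $(p+u)\,m^{o(1)}$.

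## 3 Routing along relaxed shortest paths

Call a walk $P$ from $s$ to $t$ *$\rho$-short* if
$$\ell(P)\le(1+\epsilon)\,dist_\ell(s,t)+\rho .$$
In this section we assume that we can find $\rho$-short walks that use no edge more than $\mu$ times, where $\mu\ge1$ is known in advance.

Procedure Route (Figure 1) tests a value $\lambda$ for the congestion. Write $g(e)=f(e)/c(e)$ for the relative flow it has accumulated so far. We do not track $g$ exactly. Instead we keep nondecreasing integers $q(e)$, initially zero, that satisfy
$$g(e)-2\le q(e)\le g(e) \tag{1}$$
after each update. The lengths are $\ell(e)=(1+\epsilon)^{q(e)}/c(e)$, and we let $\Phi=\sum_e c(e)\ell(e)$.

```
Route(λ)
  W ← D/λ;  T ← ⌈ε⁻² ln m⌉;  f ← 0.
  Cut each amount d(i)/λ into ⌈μ d(i)/λ⌉ equal pieces.
  Repeat T times (each repetition is a phase):
      Φ₀ ← Φ;  ρ ← εΦ₀/(2W);  B ← 0.
      For each piece, of size x and commodity i:
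          Find a ρ-short walk P from sᵢ to tᵢ.
          B ← B + x·ℓ(P).  If B > Φ₀, return ℓ.
          Add x units of flow along P to f, and update q.
  Return (λ/T)·f.
```
Figure 1: Procedure Route.

**Lemma 3.1** Route returns either a flow of congestion at most $(1+5\epsilon)\lambda$, or a length function with $lb(\ell)\ge(1-5\epsilon)\lambda$. At all times $\sum_e\ell(e)\le2\Phi_0$ and $g(e)\le2T$.

*Proof:* Let $\Psi=\sum_e(1+\epsilon)^{g(e)}$. By (1), $\Phi\le\Psi\le(1+\epsilon)^2\Phi$. A piece has size $x\le1/\mu$, so it increases each $g(e)$ by some $y\le1$, and for such $y$ we have $(1+\epsilon)^y\le1+\epsilon y$. The piece therefore increases $\Psi$ by at most $\epsilon(1+\epsilon)^2x\,\ell(P)$.

The terms $x\,\ell(P)$ of the pieces actually sent in a phase sum to at most $\Phi_0$. If the phase starts with $\Psi=\Psi_0$, then throughout the phase
$$\Psi\le\Psi_0+\epsilon(1+\epsilon)^2\Phi_0. \tag{2}$$
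In particular $\sum_e\ell(e)\le\Phi\le(1+\epsilon)^3\Phi_0\le2\Phi_0$.

By (2), each phase multiplies $\Psi$ by at most $1+\epsilon(1+\epsilon)^2$. Initially $\Psi=m$, so
$$g(e)\ln(1+\epsilon)\le\ln m+T\epsilon(1+\epsilon)^2\le T\epsilon(1+\epsilon)^3 .$$
Since $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$, we get $g(e)\le(1+\epsilon)^4T\le(1+5\epsilon)T$. If all phases are completed, the returned flow meets the demands and has the stated congestion.

Suppose instead that $\ell$ is returned, and let $\Sigma=\sum_i(d(i)/\lambda)\,dist_\ell(s_i,t_i)$. Distances never decrease, so
$$\Phi_0<B\le(1+\epsilon)\Sigma+W\rho=(1+\epsilon)\Sigma+\epsilon\Phi_0/2 .$$
Thus $\Sigma\ge(1+\epsilon)^{-2}\Phi_0\ge(1+\epsilon)^{-5}\Phi$, and $lb(\ell)=\lambda\Sigma/\Phi\ge(1-5\epsilon)\lambda$. ∎

Note that the total length of the graph is at most $4W/\epsilon$ times the permitted error $\rho$. The next section exploits this.

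## 4 Finding relaxed shortest paths

**Theorem 4.1** Suppose the lengths in $G$ are nonnegative, only increase, and never total more than $\Lambda$. Let $S\subseteq Z$ be sets of nodes, and let $\Lambda/\rho\le m^{O(1)}$. For fixed $\epsilon$, there is a deterministic data structure that, given $s\in S$ and $t\in Z$, returns a $\rho$-short walk between them as a concatenation of $m^{o(1)}$ forest walks. Its forests have total multiplicity $m^{o(1)}$. Any sequence of $u$ queries and length increases takes time
$$\bigl(m+u+|S|(|Z|+\Lambda/\rho)\bigr)\,m^{o(1)}.$$

We first define portals and clusters, then bound the number of clusters, and then describe the search. Two implementation details are left to Section 4.4.

### 4.1 Portals and clusters

Replace each node by a path of edges of length zero, which are dropped from the output. The graph now has maximum degree 3 and $N\le2m$ nodes. We build one structure for each *scale* $R=\rho,2\rho,4\rho,\dots$, stopping at the first value that is at least $\Lambda$.

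Fix a scale $R$, and truncate all lengths at $3R$. Within this scale, $\ell$ and $dist$ refer to the truncated lengths, and $B(v,r)$ is the set of nodes within distance $r$ of $v$. Set
$$\kappa=22\gamma^5,\qquad \beta=\frac{5(\kappa+20)}{\epsilon},\qquad L=\left\lceil\sqrt{\frac{\log m}{\log\beta}}\right\rceil,\qquad r_j=\epsilon R\,\beta^{\,j-L}\quad(0\le j\le L).$$
Since $\log\beta=o(\log m)$, both $R/r_0$ and $N^{1/L}$ are $m^{o(1)}$.

Fix a closed walk that traverses every edge twice, and halve it recursively into a balanced binary tree of segments, down to single edges. A segment is *long* if its length exceeds $r_0$. The *portals* are the nodes of $Z$, the start of the closed walk, and the endpoints of every long segment and of its halves. The set of portals only grows, and it can be updated in $O(\log m)$ time per length increase.

**Lemma 4.2** Every node is within distance $r_0$ of a portal, and both ends of an edge longer than $r_0$ are portals. There are at most $|Z|+(1+\Lambda/\rho)\,m^{o(1)}$ portals.

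*Proof:* An edge longer than $r_0$ is a long segment. Any other edge lies in a maximal segment that is not long, and the endpoints of that segment are portals. At each depth of the tree, at most $2\Lambda/r_0$ segments are long. ∎

To create a *cluster* $C$ with center $v$, we run Dijkstra's algorithm from $v$ to find the least $j\ge0$ such that
$$|B(v,r_{j+1})|\le N^{(j+1)/L}.$$
This $j\le L-1$ is the *level* of $C$. Let $A_C=B(v,r_j)$, and let $G_C$ be the subgraph formed by all edges with an end in $B(v,r_{j+1}/3)$. These sets are fixed at creation. The choice of $j$ gives $|A_C|\ge N^{j/L}$, so the computation takes $|A_C|\,m^{o(1)}$ time.

If $G_C$ has $p$ nodes, let $dist_C$ denote distance in $G_C$ under the positive lengths $\ell(e)+r_0/p$. We will use the following fact repeatedly.

(∗) If a walk $P$ starts in $A_C$, and its length without its last edge is at most $r_{j+1}/4$, then $P$ lies in $G_C$. Its ends are at $dist_C$-distance at most $\ell(P)+r_0$.

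Indeed, lengths only increase, so at creation every node of $P$ but the last was within $r_j+r_{j+1}/4\le r_{j+1}/3$ of $v$. Erasing loops leaves fewer than $p$ edges, which gives the bound.

As lengths grow, the nodes of $A_C$ may drift apart. We keep a subset, the *core*, whose nodes stay close together.

**Lemma 4.3** For a cluster $C$ of level $j$, we can maintain a shrinking set $K_C$, equal to $A_C$ at creation, and mapped forests over $G_C$ of multiplicity $m^{o(1)}$, such that:

1. Nodes leave $K_C$ in pairs, and the nodes of a pair are at distance more than $4r_j$.
2. Any two nodes of $K_C$ are joined by a forest walk of length at most $\kappa r_j$.
3. If $K_C\neq\emptyset$, each node $x$ of $G_C$ is joined to $K_C$ by a forest walk of length $\delta_C(x)\le(1+\epsilon)\,dist_C(x,K_C)$.

Each such walk is found in $m^{o(1)}$ time. The total time for $u$ length increases in $G_C$ is $(p+u)\,m^{o(1)}$.

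The proof is in Section 4.4. We set $\delta_C(x)=\infty$ if $K_C$ is empty or $x$ is not in $G_C$. We say that $C$ *covers* $x$ if $\delta_C(x)\le5r_j$. A new cluster covers its center. Initially there are no clusters, and we create one only at a portal that no cluster covers.

### 4.2 Bounding the number of clusters

The following argument adapts the overlap bound of [3].

**Lemma 4.4** Over the whole execution, each node lies in $G_C$ for at most $12LN^{2/L}=m^{o(1)}$ clusters $C$ of a given scale.

*Proof:* Fix a level $j$ and write $r=r_j$. We first show that a node $x$ lies in at most $3N^{1/L}$ of the sets $A_C$ of this level. Let $C_1,C_2,\dots$ be these clusters in order of creation, with centers $v_1,v_2,\dots$. Let $B_i$ be the ball $B(x,2r)$ at the time $C_i$ is created. Then $A_{C_i}\subseteq B_i$ and $B_{i+1}\subseteq B_i$. Moreover $|B_1|\le N^{(j+1)/L}$, because $B_1\subseteq B(v_1,3r)$.

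Consider the moment when $C_{i+1}$ is created. If $B_{i+1}$ met $K_{C_i}$, then $v_{i+1}$ would be within $3r$ of $K_{C_i}$. By (∗) we would have $\delta_{C_i}(v_{i+1})\le(1+\epsilon)4r\le5r$, so $v_{i+1}$ would be covered. Hence $B_{i+1}$ misses $K_{C_i}$. Any two nodes of $B_{i+1}$ are within $4r$ of each other, so it contains at most one node of each pair removed from $K_{C_i}$. Therefore
$$|B_i\setminus B_{i+1}|\ge|A_{C_i}|/2\ge N^{j/L}/2 .$$
It follows that there are at most $2N^{1/L}+1\le3N^{1/L}$ such clusters.

Now fix a node $y$, and consider the clusters of level $j$ whose ball $B(v,r_{j+1}/3)$ contained $y$ at creation. When the first of them was created, all their sets $A_C$ lay within $2r_{j+1}/3+r\le r_{j+1}$ of its center. Thus these sets lie in a common set of at most $N^{(j+1)/L}$ nodes. Each has at least $N^{j/L}$ nodes, and no node is in more than $3N^{1/L}$ of them. So there are at most $3N^{2/L}$ such clusters.

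Finally, a node is in $G_C$ only if it or one of its at most three neighbors is in the ball that defines $G_C$. Summing over the $L$ levels proves the lemma. ∎

By Lemmas 4.3 and 4.4, all clusters together are created and maintained in $(m+u)\,m^{o(1)}$ time, and their forests have total multiplicity $m^{o(1)}$.

### 4.3 Implementing a query

The *portal graph* $H$ has a vertex for each portal and for each cluster. If portal $x$ lies in $G_C$ and $C$ has level $j$, then $H$ has two arcs, with costs
$$w(x,C)=\delta_C(x)+\kappa r_j,\qquad w(C,x)=\delta_C(x)+r_0 .$$
Costs are evaluated only when needed. New arcs are appended to the adjacency lists, and no arc is ever removed. Every cluster is adjacent to its center, so by Lemmas 4.2 and 4.4 the size of $H$ is at most
$$(|Z|+\Lambda/\rho)\,m^{o(1)}. \tag{3}$$

Two consecutive arcs $(x,C),(C,y)$ describe three forest walks: from $x$ to the core, within the core, and from the core to $y$. Thus a path in $H$ between portals gives a walk in $G$ whose length is at most the cost of the path.

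The costs need not be monotone in time. Let $\bar w\ge w$ be obtained by replacing $\delta_C(x)$ with $(1+\epsilon)\,dist_C(x,K_C)$. Since lengths grow and cores shrink, $\bar w$ never decreases.

Fix a source $s$ and let $\theta=1+2\epsilon$. For the analysis, define $U(s)=0$ and
$$U(x)=\theta\,dist(s,x)+r_L,\qquad U(C)=\theta\,dist(s,K_C)+r_L-(\kappa+14)r_j$$
for each portal $x\ne s$ and each cluster $C$ of level $j$. These values are nonnegative and never decrease.

**Lemma 4.5** Let $v$ be a covered portal other than $s$, or a cluster with a nonempty core. Then $H$ has an arc $(v,v')$ with
$$\bar w(v,v')+U(v')+r_0\le U(v).$$

*Proof:* First let $v=x$ be covered by a cluster $C$ of level $j$. Then $dist(x,K_C)\le5r_j$, and (∗) gives $dist_C(x,K_C)\le6r_j$. Hence
$$\bar w(x,C)\le(\kappa+7)r_j,\qquad U(C)\le U(x)+6r_j-(\kappa+14)r_j,$$
and the arc $(x,C)$ has the required property.

Next let $v=C$ have level $j$. Let $Q$ be a shortest path from $K_C$ to $s$, let $d$ be its length, and put $\sigma=r_{j+1}/5$. If $d\le\sigma$, then (∗) shows that the arc $(C,s)$ exists and
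$$\bar w(C,s)+r_0\le(1+\epsilon)(d+r_0)+2r_0\le\theta d+4r_0\le U(C).$$

Otherwise let $z$ be the first node of $Q$ whose distance $a$ from the start exceeds $\sigma$. If the edge of $Q$ entering $z$ is longer than $r_0$, then $z$ is a portal, and we set $x=z$. If not, then $a\le\sigma+r_0$, and we let $x$ be a portal within $r_0$ of $z$.

In both cases we have a walk from $K_C$ to $x$ of length at most $a+r_0$. Without its last edge, it has length at most $\sigma+2r_0\le r_{j+1}/4$. By (∗), the arc $(C,x)$ exists and $dist_C(x,K_C)\le a+2r_0$. Also $dist(s,x)\le d-a+r_0$. Consequently
$$
\begin{aligned}
\bar w(C,x)+U(x)+r_0&\le(1+\epsilon)(a+2r_0)+\theta(d-a+r_0)+r_L+2r_0\\
&\le\theta d+r_L-\epsilon a+6r_0 .
\end{aligned}
$$
Since $\epsilon a\ge\epsilon\sigma=(\kappa+20)r_j$, this is at most $U(C)$. ∎

For every vertex $v$ of $H$, each source keeps its own label $\pi(v)$, initially zero, and its own pointer into the list of arcs leaving $v$. Labels and pointers persist from one query to the next. Procedure Search is shown in Figure 2.

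```
Search(s, t)
  Start a path at v ← t.
  While v ≠ s:
      If π(t) > 2R, report failure and stop.
      If the pointer of v is at an arc (v, v′):
          If w(v, v′) + π(v′) ≤ π(v), extend the path and set v ← v′.
          Otherwise advance the pointer.
      Else if v is a portal that no cluster covers:
          Create a cluster with center v.
      Else (relabel v):
          π(v) ← π(v) + r₀, and move the pointer of v to the start of its list.
          Discard the path and start again at v ← t.
  Return the walk described by the path.
```
Figure 2: Procedure Search, for one scale $R$.

**Lemma 4.6** At all times $\pi(v)\le U(v)$ for every vertex $v$ of $H$.

*Proof:* Since $U$ is nonnegative and never decreases, only a relabeling can violate the claim. A portal is relabeled only if it is covered and differs from $s$. A cluster is entered only along an arc of finite cost, so its core is nonempty. Lemma 4.5 therefore applies when $v$ is relabeled, and gives an arc $(v,v')$.

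The pointer of $v$ has passed this arc since $\pi(v)$ took its present value. At that moment $\pi(v)<w(v,v')+\pi(v')\le\bar w(v,v')+U(v')$, by induction. The right side has not decreased since, so it is at most the present value of $U(v)-r_0$. Hence $\pi(v)+r_0\le U(v)$. ∎

*Proof of Theorem 4.1:* Suppose Search succeeds at scale $R$. Summing the inequalities along its path shows that the walk has length at most $\pi(t)\le2R$, so it contains no truncated edge. By Lemma 4.6, its true length is at most $\theta\,dist(s,t)+\epsilon R$. If Search fails, then $2R<\theta\,dist(s,t)+\epsilon R$, and so $dist(s,t)>R$. Truncation only lowers distances, so both conclusions hold for the true distance.

We try the scales in increasing order, and the last one cannot fail. At the first success, either $R=\rho$ or $R<2\,dist(s,t)$. The walk thus has length at most $(1+4\epsilon)\,dist(s,t)+\rho$. Running the construction with $\epsilon/4$ makes it $\rho$-short.

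It remains to bound the time. Let $h=2R/r_0+1=m^{o(1)}$. Every arc costs at least $r_0$, so a path has fewer than $h$ arcs, and the walk consists of $O(h)$ forest walks. Only vertices with label at most $2R$ are relabeled, so one source relabels a vertex at most $h$ times and scans its list at most $h+1$ times. Fewer than $h$ extensions are made per relabeling and per query. Each test for coverage takes $m^{o(1)}$ time and is followed by a relabeling or the creation of a cluster.

The searches therefore take $|H|\,m^{o(1)}$ time per source, plus $m^{o(1)}$ per query. We combine this with (3) and the cost of the clusters, and sum over the $O(\log m)$ scales. ∎

### 4.4 Further implementation details

*Proof of Lemma 4.3:* Write $r=r_j$ and $K=K_C$. All structures below use the lengths $\ell(e)+r_0/p$, which are upper bounds on $\ell(e)$. We perform the following four steps at creation and after each length increase. Once $K$ is empty we stop maintaining the cluster.

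First we prune $K$, using Theorem 2.1(a) on $G_C$ with $K$ marked. While $|K|\ge2$ and the witness pair has estimated distance more than $5\gamma r$, we remove both its nodes. Their $dist_C$-distance exceeds $5r$, so by (∗) their distance in $G$ exceeds $4r$. This is property 1. Nothing is removed at creation, when $A_C$ has $dist_C$-diameter at most $3r$. When the loop ends, $K$ has $dist_C$-diameter at most $\Delta=5\gamma^2r$.

Second, we maintain a shrinking set $Y$, initially all nodes of $G_C$, that contains every node within $dist_C$-distance $\Delta$ of $K$. We use Theorem 2.1(a) on a second copy of $G_C$, with $Y$ marked. When a node leaves $Y$, we add $5\gamma^2\Delta$ to the lengths of its edges in this copy.

Choose any $z\in K$. A node within $\Delta$ of $K$ reaches $z$ by a walk of length at most $2\Delta$ that stays within $\Delta$ of $K$, and hence inside $Y$. So if a node of the witness pair has estimated distance more than $2\gamma\Delta$ from $z$, we may remove it from $Y$. We repeat until $|Y|=1$ or neither node of the pair can be removed. In the latter case the pair is at distance at most $4\gamma\Delta$, so any two nodes of $Y$ are within $4\gamma^2\Delta$ in the second copy. Paths that short use no lengthened edge. In either case, then, the induced graph $G_C[Y]$ is connected and has diameter at most $20\gamma^4r$.

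Third, we apply Theorem 2.1(b) to the following graph. Take $G_C[Y]$, and join a dummy node by edges of length $r$ to every node of $G_C$ outside $Y$ and to exactly one node of $Y$. This graph has diameter at most $22\gamma^4r$. When it changes, we perform the insertions before the deletions, so that it stays connected. A walk between nodes of $Y$ can leave and reenter $Y$ only through the single edge from $Y$ to the dummy node. Treating the dummy edges as blank therefore leaves a walk in $G_C$ of length at most $22\gamma^5r$. This is property 2.

Fourth, we join a new source to each node of $K$ by an edge of length $r_0/p$, which is deleted when that node leaves $K$. We apply Theorem 2.1(c), with accuracy $\epsilon/2$, to $G_C$ with this source. For $x\in K$ we return the empty walk. For other $x$ we follow the shortest of the forest walks toward the source, and stop just before its first source edge. With $d=dist_C(x,K)\ge r_0/p$, the resulting walk has length at most
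$$(1+\epsilon/2)(d+r_0/p)-r_0/p\le(1+\epsilon)d .$$
This is property 3.

Each node leaves $K$ and $Y$ at most once, so the four structures perform $O(p+u)$ operations. The ratio of the lengths in each is at most $p\,m^{o(1)}$, as Section 2 requires. ∎

We must also maintain (1) without listing the edges of each walk. We use counters on the forests, as in [6, 12].

**Theorem 4.7** If the commodities have source set $S$ and terminal set $Z$, and $W=D/\lambda\le m^{O(1)}$, then Route can be implemented deterministically in time $(m+k+|S|(|Z|+W))\,m^{o(1)}$.

*Proof:* In each phase we build the structure of Theorem 4.1 afresh, with $\Lambda=2\Phi_0$. This is valid by Lemma 3.1, and $\Lambda/\rho=4W/\epsilon$. The bounds above give in advance a number $\mu=m^{o(1)}$ that bounds both the total multiplicity of the forests and the number of times a returned walk uses an edge.

Each copy of an edge $e$ has a counter. To send a piece, we add its size to the counters along its forest walks. A counter is emptied into a *recorded flow* for $e$ when it reaches $c(e)/\mu$, when its copy is deleted, and when the phase ends. We store the threshold minus the counter, so that full counters are found by path-minimum queries.

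Once the full counters have been emptied, less than $c(e)$ flow on $e$ is unrecorded. Setting $q(e)$ to the integer part of the recorded flow divided by $c(e)$ thus gives (1). We pass each change of $q$ to the data structure before the next query.

Since $g(e)\le2T$, the counters of $e$ fill at most $2\mu T$ times in all, and $q(e)$ changes at most $2T$ times. Each of the $T=O(\log m)$ phases makes at most $k+\mu W$ queries. The bound now follows from Theorem 4.1. ∎

## 5 Concurrent flow algorithms

The bound in Theorem 4.7 depends on the number of terminals. We reduce this number by the standard device of grouping terminals along a spanning tree (see, for example, [4]).

**Theorem 5.1** Let $W=D/\lambda\le m^{O(1)}$. In deterministic time $(m+k+W\min\{k^*,W\})\,m^{o(1)}$ we can find either a flow of congestion at most $(1+7\epsilon)\lambda$, or a length function with $lb(\ell)\ge(1-7\epsilon)\lambda$.

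*Proof:* Let the weight of a terminal be the sum of $d(i)/\lambda$ over the commodities that have an end there. The weights total $2W$. Order the terminals by their first visits on a closed walk that traverses each edge of a spanning tree twice.

We cut this order into groups. The first terminal of a group is its *representative*. We add further terminals as long as their total weight, excluding the representative, is at most $\epsilon$. These added terminals and the next representative together weigh more than $\epsilon$. Hence there are at most $2W/\epsilon+1$ groups.

Connect each terminal to its representative along the closed walk. Different groups use disjoint parts of that walk. So when each connector carries the weight of its terminal, no edge carries more than $2\epsilon$. The connectors are forest walks in a mapped forest consisting of a single path.

Now move both ends of every commodity to their representatives, and call Route. If the two ends coincide, the commodity uses the empty walk. There are $O(W+1)$ terminals and at most $k^*$ sources, so Theorem 4.7 gives the time bound.

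If Route returns a flow, adding the connectors raises its congestion by at most $2\epsilon\lambda$. If it returns $\ell$, the triangle inequality shows that restoring the terminals lowers $\sum_i d(i)\,dist_\ell(s_i,t_i)$ by at most $2\epsilon\lambda\sum_e\ell(e)$. This lowers $lb(\ell)$ by at most $2\epsilon\lambda$. Lemma 3.1 completes the proof. ∎

In the next three proofs we obtain a factor $1+O(\epsilon)$, and we then divide $\epsilon$ by a suitable constant.

*Proof of Theorem 1.2:* Routing every commodity in a spanning tree gives a flow of congestion at most $D$. We apply Theorem 5.1 with $\lambda=D/(1+\epsilon)^i$ for $i=1,2,\dots$, until it returns a length function.

At each call we already hold a flow of congestion at most $(1+7\epsilon)(1+\epsilon)\lambda\le2\lambda$. Hence $\lambda\ge\lambda^*/2$ and $W\le2F$. As $F\le\sum_e c(e)$, there are $O(\log m)$ calls, each within the stated time. The last flow $f$ and the final length function $\ell$ satisfy
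$$\frac{|f|}{lb(\ell)}\le\frac{(1+7\epsilon)(1+\epsilon)}{1-7\epsilon}=1+O(\epsilon).\qquad∎$$

*Proof of Theorem 1.1:* Here $F=k/\lambda^*$, so the first statement follows from Theorem 1.2. For the second, we also stop the sequence of calls as soon as a flow is returned for some $\lambda\le1$. Every call then has $W=O(k)$. ∎

*Proof of Theorem 1.3:* Apply Theorem 5.1 once, with $\lambda=1/(1-8\epsilon)$. We obtain a flow of congestion $1+O(\epsilon)$ or a length function with $lb(\ell)>1$. The time bound holds because $W\le D$ and $k\le D$. ∎

Compression is needed only when the congestion or the capacities are large. Each walk in the output of Theorem 1.2 carries at least $\min\{1,\lambda^*\}\,m^{-o(1)}$ flow. With unit capacities the edge flows total $O(m\lambda^*)$, so all the walks can be written out in $m^{1+o(1)}\max\{1,\lambda^*\}$ additional time.

## 6 Two applications

We return to the two problems that motivated [11]. The first is the flow problem of Leighton and Rao [13], which has unit capacities and a unit demand between every pair of nodes. Their sparsest cut algorithm rounds a nearly optimal length function for this problem. Sparse cuts can now be found by other means, and our result concerns the flow problem itself. Let $b$ be the least number of edges in a cut with at least $n/3$ nodes on each side.

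**Theorem 6.1** For any fixed $\epsilon>0$, in the undirected unit-capacity all-pairs problem, we can approximate $\lambda^*$ within a factor $1+\epsilon$ and find a length function with $lb(\ell)\ge\lambda^*/(1+\epsilon)$, deterministically, in $(m+b\min\{b,n\})\,m^{o(1)}$ time.

*Proof:* At least $2n^2/9$ pairs cross the cut that defines $b$. So $\lambda^*\ge2n^2/(9b)$ and $F\le9b/4$. We run the algorithm of Theorem 1.2 without listing the commodities or their flows.

In the proof of Theorem 5.1 every node has weight $(n-1)/\lambda$, so the groups are found in linear time. There are $O(\min\{b,n\})$ of them. We give Route one commodity for each pair of groups, including a group paired with itself, whose demand is the number of node pairs it represents. The term $k$ in the running time thus becomes $O(\min\{b,n\}^2)$. The final value of $\lambda$ approximates $\lambda^*$. ∎

The algorithm does not need to know $b$, and it takes almost linear time whenever $b=O(\sqrt m)$.

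The second problem, studied by Raghavan and Thompson [16], is to route $k$ wires on one path each while minimizing the *width*, the largest number of wires on an edge. Let $w_{\min}$ be the optimum.

**Theorem 6.2** For any fixed $\epsilon>0$, a randomized algorithm routes the wires in an undirected graph in expected time $(m+k^2)\,m^{o(1)}+O(m\,w_{\min})$. With probability at least $1-1/m$, the width is at most $(1+\epsilon)w_{\min}+O(\log m)$.

*Proof:* Since $w_{\min}\ge\max\{\lambda^*,1\}$, Theorem 1.1 gives a flow $f$ with $|f|\le(1+\epsilon/3)w_{\min}$. Following [16], each wire independently chooses one of its walks, with probability equal to the flow on that walk. We write out the chosen walks and erase their loops. This takes expected time $O(\sum_e f(e))=O(m\,w_{\min})$.

The number of wires on an edge is a sum of independent indicator variables with mean at most $|f|$. By the Chernoff bound, it exceeds $(1+\epsilon/3)|f|+O(\epsilon^{-1}\log m)$ with probability at most $m^{-2}$. A union bound over the edges completes the proof. ∎

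For $w_{\min}=\Omega(\log n)$, the randomized algorithm of [11] achieves width $w_{\min}+O(\sqrt{w_{\min}\log n})$ in $O(k^{3/2}(m+n\log n))$ expected time. Theorem 6.2 matches this width when $w_{\min}=\Theta(\log n)$, with running time $(m+k^2)\,m^{o(1)}$. When $w_{\min}$ is much larger than $\log n$, our guarantee on the width is weaker.
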